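# Estimation of pure states with a guess after every copy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copies of an unknown pure state of fixed dimension $d$, drawn from the isotropic prior, arrive one at a time, and a guess must be announced after each of them. We study the gap $g_N$ between the collective bound $(N+1)/(N+d)$ and the average fidelity of the $N$-th guess, allowing arbitrary joint measurements and unlimited quantum memory. We prove that the infimum of $\limsup N^3g_N$ over all such schemes is exactly $(d-1)^3/4$. For schemes that measure the copies individually, the greedy scheme among them, this quantity is at least $(d-1)^3/4+d(d-1)$, which for qubits is nine times larger. If only the guesses after $N$ and $N+k$ copies matter, with $k$ fixed, the smallest sum of the two gaps has exact order $N^{-s-2}$. The integer $s$ is given by an explicit moment problem and grows linearly with $k$.

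## I. Introduction

A measurement that extracts all the information in a quantum sample also uses the sample up. This is harmless if the size of the sample is known and one estimate is wanted at the end. However, a source may stop without warning, or the current estimate may be needed while the source is still running. The quality of the present guess must then be weighed against that of the later ones.

For a single guess the optimum is well known. Given $N$ copies of an isotropically distributed pure state $\psi\in\mathbb C^d$, the best collective measurement has average fidelity [1,2]

$$F_N^{\rm col}=\frac{N+1}{N+d}.\tag{1}$$

Local measurements reach this value to order $1/N$ [3,4]. Bagan, Monras and Muñoz-Tapia [5] showed for qubits that they do so even without classical communication. They also considered the case in which $N$ is not known beforehand. For that case they recommended the greedy scheme [6], which optimizes each measurement as if no more copies would come, and they found numerically that it approaches (1) very quickly. Greedy rules have been studied further in [7].

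This leaves open how close to (1) any scheme can stay if it always has a guess ready. The nearest results we know are the trade-offs between estimation and disturbance for a fixed sample [8], and the analysis of successive observers of one sample [9]. In neither setting do new copies arrive. Work on online estimation [10] concerns convergence rates or regret for individual measurements. To our knowledge, once quantum memory is allowed, (1) has been the best available upper bound.

To state the problem, we call a *running scheme* any procedure of the following kind. When copy $N$ arrives, an arbitrary quantum instrument acts on it and on a quantum memory. The outcome is appended to a classical record $\chi_N$, and a pure state $\phi_N$ that depends on $\chi_N$ is announced. A *local* scheme is a running scheme with no quantum memory. We write

$$F_N=\mathbb E\,|\langle\phi_N|\psi\rangle|^2,\qquad g_N=F_N^{\rm col}-F_N,\qquad m=d-1 .$$

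The prior is isotropic and $d\ge2$ is fixed throughout.

**Result 1.** *With the infimum taken over all running schemes,*

$$\inf\ \limsup_{N\to\infty}N^3g_N=\frac{(d-1)^3}{4}.\tag{2}$$

**Result 2.** *If a running scheme keeps no quantum memory of the first copy, or if it has $g_1=0$, then*

$$\limsup_{N\to\infty}N^3g_N\ge\frac{(d-1)^3}{4}+d(d-1).\tag{3}$$

Result 2 covers every local scheme, and also a greedy scheme that is given a quantum memory. For qubits the two constants are $1/4$ and $9/4$.

The third result describes how the conflict between two guesses fades as they move apart. Put $(k)_a=k(k-1)\cdots(k-a+1)$ and

$$\mu_a=(k)_a\;m(m+1)\cdots(m+a-1),\qquad\mu_0=1 .\tag{4}$$

Let $s$ be the largest integer such that $\mu_0,\dots,\mu_s$ are the moments of a probability measure on $[0,\infty)$.

**Result 3.** *For fixed $k\ge1$ and $N\to\infty$,*

$$\inf\,(g_N+g_{N+k})=\Theta(N^{-s-2}),\tag{5}$$

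*where the infimum is over running schemes, which may now depend on $N$. One has $s=1$ exactly when $k<d$, and $k/50\le s\le k/2+1$ for all sufficiently large $k$.*

Section II describes running schemes in terms of conditional states. Section III proves the lower bounds in (2) and (3), and Sec. IV constructs schemes that approach (2). Section V proves (5), and Sec. VI contains the conclusions. Three appendices give the technical estimates.

## II. Collective measurements with a record

Let $S_N$ be the symmetric subspace of $N$ copies, $P_N$ its projector and $D_N=\binom{N+m}{m}$ its dimension. We write $\omega_N=P_N/D_N$ and $[\phi]=|\phi\rangle\langle\phi|$.

The record $\chi_N$ is the outcome of a POVM $\{O(\chi_N)\}$ on $S_N$. Define the *conditional state* $\rho_N=O(\chi_N)/\operatorname{tr}O(\chi_N)$. For continuous outcomes this means the density of the POVM with respect to its trace. The posterior density of $\psi$ is

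$$D_N\langle\psi^{\otimes N}|\rho_N|\psi^{\otimes N}\rangle ,\tag{6}$$

and it determines $\rho_N$. Posterior densities form a martingale, so

$$\mathbb E[\rho_{N+1}\mid\chi_N]=\mathcal C(\rho_N),\qquad \mathcal C(\rho)=\frac{D_N}{D_{N+1}}P_{N+1}(\rho\otimes1)P_{N+1}.\tag{7}$$

The channel $\mathcal C$ is Werner's optimal cloner [11]. It preserves (6) and maps $\omega_N$ to $\omega_{N+1}$.

Conversely, every random sequence of states that starts at $\rho_0=1$ and obeys (7) comes from a running scheme. Indeed, by (7) the map

$$(\rho_N^{1/2}\otimes1)\Phi\ \longmapsto\ \sqrt{D_{N+1}/D_N}\;\rho_{N+1}^{1/2}\Phi,\qquad\Phi\in S_{N+1},$$

is an isometry into the square integrable functions of the next outcome. Applying it and reading the outcome keeps the memory in a state proportional to $\rho_N^{1/2}\psi^{\otimes N}$ at every time.

For a unit vector $v$, let $n_v$ be the operator that counts the copies in state $v$, and let $K_v=N-n_v$. We write $\rho(K_v=a)$ for the probability of the eigenvalue $a$ in the state $\rho$. Since $\int d\psi\,[\psi]^{\otimes(N+1)}=\omega_{N+1}$, the posterior mean of $|\langle v|\psi\rangle|^2$ is $(1+\operatorname{tr}\rho_Nn_v)/(N+d)$. Hence

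$$g_N=\frac{\mathbb E\,e_N}{N+d},\qquad e_N=\operatorname{tr}\rho_NK_{\phi_N}.\tag{8}$$

We set $u_N=N^2e_N$, so that $N^3g_N$ and $\mathbb Eu_N$ have the same upper limit.

Two elementary facts will be used repeatedly. First, $\rho_N$ has a purification within distance $\sqrt{2e_N}$ of a purification of $[\phi_N]^{\otimes N}$. Thus, for every projector $\Pi$,

$$\Big|\sqrt{\operatorname{tr}\rho_N\Pi}-\|\Pi\,\phi_N^{\otimes N}\|\Big|\le\sqrt{2e_N}.\tag{9}$$

Second, $\mathcal C(\rho)=(N+d)^{-1}\sum_ia_i^\dagger\rho\,a_i$ in terms of bosonic creation operators. For fixed $v$, the distribution of $K_v$ therefore evolves as in a Pólya urn:

$$K_v\to K_v+1\ \text{ with probability }\ \frac{K_v+m}{N+d},\qquad K_v\to K_v\ \text{ otherwise.}\tag{10}$$

## III. Bounds in the asymptotic limit

### A. One step

Fix an integer $T\ge1$ and a constant $C_0$, and assume that

$$\mathbb Eu_t\le C_0\qquad(N\le t\le N+T).\tag{11}$$

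In this subsection and the next, $o(1)$ refers to $N\to\infty$ and is uniform over the schemes that satisfy (11). Replacing $\rho_t$ by $(1-N^{-4})\rho_t+N^{-4}\omega_t$ preserves (7) and changes $u_t$ by $O(1/N)$. We may therefore assume that $\rho_t$ has full rank.

Choose a basis $|0\rangle=\phi_N,|1\rangle,\dots,|m\rangle$, and identify $z\in\mathbb C^m$ with $\sum z_i|i\rangle$. We write $w\cdot z=\sum w_iz_i$ and use the Hilbert–Schmidt norm for tensors. Put

$$q_t=\langle0^{\otimes t}|\rho_t|0^{\otimes t}\rangle,\qquad \Psi_t(z)=q_t^{-1/2}\rho_t^{1/2}(|0\rangle+z)^{\otimes t},\qquad f_t(z)=\langle\Psi_t(0)|\Psi_t(z)\rangle ,$$

and expand

$$\ln f_t=b_t\cdot z+\tfrac12z^TX_tz+\cdots,\qquad \frac{\Psi_t}{f_t}=\Psi_t(0)+\alpha_t(z)+\tfrac12\beta_t(z,z)+\cdots .\tag{12}$$

The symmetric matrix $X_t$ measures the anisotropy of the posterior. The tensors $\alpha_t$ and $\beta_t$ take values orthogonal to $\Psi_t(0)$, and they describe the information still held in the memory.

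The process $D_tq_t$, $t\ge N$, is a martingale. Let $\mathbb Q$ denote expectation with the weight $D_tq_t/\mathbb E[D_Nq_N]$, and let $\mathbb Q_t$ be the corresponding expectation conditional on $\chi_t$. Since $q_N\ge1-e_N$, the weight is at most $[1+o(1)]q_t\le1+o(1)$. The following estimate is proved in Appendix A.

**Lemma 1.** *Under (11), for $N\le t\le N+T$ there are $r_t\ge0$ such that*

$$\big(\|X_t\|^2+\|\beta_t\|^2\big)^{1/2}\le\sqrt{u_t}+r_t,\qquad \mathbb Q\,r_t=o(1),\qquad\mathbb Q\|\alpha_t\|^2=o(1).$$

We now show that each new copy must displace $X_t$. Equation (7) gives

$$\mathbb Q_t\langle\Psi_{t+1}(y)|\Psi_{t+1}(z)\rangle=(1+\langle y|z\rangle)\,\langle\Psi_t(y)|\Psi_t(z)\rangle .\tag{13}$$

Define $w_t$ and $\xi_t$ by

$$w_t=b_{t+1}-b_t,\qquad X_{t+1}=X_t-w_tw_t^T+\xi_t .\tag{14}$$

Then $f_{t+1}/f_t=1+w_t\cdot z+\frac12z^T\xi_tz+\cdots$. Divide (13) by $\overline{f_t(y)}f_t(z)$ and compare the terms of degrees $(0,2)$, $(1,1)$ and $(2,2)$, taking the trace in the last case. This yields

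$$\mathbb Q_t\,\xi_t=0,\tag{15}$$

$$\mathbb Q_t\big[|w_t\cdot z|^2+\|\alpha_{t+1}(z)\|^2\big]=|z|^2+\|\alpha_t(z)\|^2,\tag{16}$$

$$\mathbb Q_t\big[\|\xi_t\|^2+\|\beta'\|^2\big]=\|\beta_t\|^2+2d\,\|\alpha_t\|^2,\tag{17}$$

where $\beta'(z,z)=\beta_{t+1}(z,z)+2(w_t\cdot z)\alpha_{t+1}(z)$.

By (16) and the Schwarz inequality, the operator norm of $\mathbb Q_t\,w_tw_t^T$ is at most $1+\|\alpha_t\|^2$. Taking also the trace of (16), we get

$$\mathbb Q|w_t|^2=m+o(1),\qquad \|\mathbb Q_t\,w_tw_t^T\|\le\sqrt m\,(1+\|\alpha_t\|^2).\tag{18}$$

The Schwarz inequality and Lemma 1 then give $\mathbb Q\|\beta'-\beta_{t+1}\|=o(1)$. Take the square root of (17), average, and use the convexity of the Euclidean norm. Since $\mathbb Q\|\beta_t\|$ is bounded, we obtain

$$(\mathbb Q\|\xi_t\|)^2+(\mathbb Q\|\beta_{t+1}\|)^2\le(\mathbb Q\|\beta_t\|)^2+o(1).$$

This inequality telescopes, and so

$$\sum_{t=N}^{N+T-1}\mathbb Q\|\xi_t\|\le\sqrt{TC_0}+o(1).\tag{19}$$

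Thus the memory can offset the displacement $w_tw_t^T$ in (14) only by spending $\beta_t$, and it cannot replenish $\beta_t$ while the guesses remain accurate.

### B. Many steps

Fix $L\ge1$. To handle rare large values of $X_t$ we use the Huber function

$$H(X)=\max_{\|Y\|\le L}\big(2\operatorname{Re}\langle Y,X\rangle-\|Y\|^2\big).$$

It is $2L$-Lipschitz and satisfies $0\le H(X)\le\|X\|^2$. Let $Y_t$ be the maximizer for $X_t$, which is the projection of $X_t$ onto the ball of radius $L$. Strong concavity in $Y$ gives

$$H(X_{t+1})-H(X_t)\ge2\operatorname{Re}\langle Y_t,X_{t+1}-X_t\rangle+\|Y_{t+1}-Y_t\|^2 .\tag{20}$$

By (14), (15) and (18), the average of the first term on the right is at least $-2\sqrt m\,\mathbb Q\|Y_t\|-o(1)$.

For the second term, Lemma 1 gives $\mathbb Q\|X_t-Y_t\|\le C_0/L+o(1)$. Since $\|w_tw_t^T\|=|w_t|^2$, it follows that

$$\mathbb Q\|Y_{t+1}-Y_t\|\ge m-\mathbb Q\|\xi_t\|-2C_0/L-o(1).$$

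We use $x^2\ge2mx-m^2$ and sum (20) over the $T$ steps. By Lemma 1, $\mathbb QH(X_{N+T})\le C_0+o(1)$. With (19) we find

$$2\sqrt m\sum_{t=N}^{N+T-1}\mathbb Q\|Y_t\|\ge Tm^2-2m\sqrt{TC_0}-\frac{4mTC_0}{L}-C_0-o(1).$$

Finally, $\|Y_t\|\le\min(\sqrt{u_t},L)+r_t$. Jensen's inequality therefore gives

$$\frac1T\sum_{t=N}^{N+T-1}\mathbb E\min(u_t,L^2)\ge\frac{m^3}{4}-C\Big(\frac1{\sqrt T}+\frac1L\Big)-o(1),\tag{21}$$

where $C$ depends only on $d$ and $C_0$.

If $\mathbb Eu_N$ is unbounded, the lower bounds in (2) and (3) are trivial. Otherwise we take $C_0=\sup_N\mathbb Eu_N$, let $N\to\infty$ in (21), and then let $T,L\to\infty$. This proves the lower bound in (2).

### C. Local and greedy schemes

Under either hypothesis of Result 2 we may assume that $\rho_1=[v]$ is pure. If $g_1=0$, this follows from (8). If no memory of the first copy is kept, we refine the first POVM to rank one and let the scheme ignore the extra label. We may also assume that $\mathbb Eu_N$ is bounded.

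By (7), $\mathbb E[\rho_N\mid\chi_1]=d\,n_v/(ND_N)$. Hence $\rho_N(n_v=0)=0$ almost surely, and

$$\mathbb E\,\rho_N(n_v=1)=\frac{d}{ND_N}\binom{N+d-3}{d-2}=\frac{d(d-1)+o(1)}{N^2}.\tag{22}$$

Put $\Pi=1-[v]$ and $x=|\langle v|\phi_N\rangle|^2$. Since $\Pi^{\otimes N}\rho_N=0$,

$$e_N\ge N\operatorname{tr}\rho_N\big[(1-[\phi_N])\otimes\Pi^{\otimes(N-1)}\big]=(1-x)\,\rho_N(n_v=1).\tag{23}$$

We must show that this cost comes on top of (21). Let $\mathcal A$ be the event $x\le N^{-1/2}$. Its probability tends to zero, because $F_N\to1$ and $\langle v|\psi\rangle\ne0$ almost surely.

The inequality $(1-x)/(1-x/2)+x/2\le1$ implies

$$\Pi\le(1-x/2)[\phi_N]+2(1-[\phi_N]).$$

A unit vector supported on $K_{\phi_N}<j$ therefore has $n_v=1$ with probability at most $N2^j(1-x/2)^{N-1-j}$. Take $j=\lceil N^{1/4}\rceil$ and use $\rho_N(K_{\phi_N}\ge j)\le e_N/j$. Outside $\mathcal A$ this gives

$$\rho_N(n_v=1)\le2N^{-1/4}e_N+o(N^{-2}).$$

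Thus the complement of $\mathcal A$ contributes $o(N^{-2})$ to (22), and (23) yields $\mathbb E[u_N;\mathcal A]\ge d(d-1)-o(1)$. For every fixed $L$,

$$\mathbb E\,(u_N-L^2)_+\ge\mathbb E[u_N;\mathcal A]-L^2\Pr(\mathcal A)\ge d(d-1)-o(1).$$

Adding this to (21) proves Result 2.

## IV. Schemes that approach the bound

### A. Mirror scheme

Equality in (18) and (20) suggests keeping $X_t$ equal to $m/2$ times a unitary matrix. This can be done with individual measurements.

Take a basis with $|0\rangle=\phi_N$. A probability law $\nu$ on $\mathbb C^m$ with $\nu[w]=0$ and $\nu[ww^\dagger]=1$ defines the one-copy POVM

$$|v\rangle\langle v|\,\nu(dw),\qquad\langle v|=\langle0|+\sum_iw_i\langle i| .\tag{24}$$

Its outcome multiplies $f(z)$ by $1+w\cdot z$, and so changes $X$ to $X-ww^T$. Suppose that $X=-\frac m2U$, where $U=VV^T$ and $V$ is unitary. Take $w=Vx$, with $x$ uniform on the *real* sphere $|x|^2=m$. Then

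$$X-ww^T=-\frac m2\,V\Big(1+\frac2m\,xx^T\Big)V^T,$$

which increases the anisotropy. The choice $w=iVx$ gives instead

$$X-ww^T=-\frac m2\,V\Big(1-\frac2m\,xx^T\Big)V^T .\tag{25}$$

The matrix in parentheses is a reflection. Hence $X$ keeps its form whatever the outcome, and $\|X\|^2$ stays equal to $m^3/4$.

We call this a *mirror step*. If $x$ ranges over the $d$ vertices of a randomly rotated regular simplex, it is a von Neumann measurement in a basis unbiased to the current guess.

A complete scheme must also update the guess and control the higher terms of $\ln f$. Appendix B does so by interrupting the mirror steps at rare random times. The procedure, which we call a *run*, starts at time $M$ from $\rho_M=[\phi_M]^{\otimes M}$. It measures each later copy individually, and it may be declared to have failed at a stopping time $\tau>M$. Its law is unitarily covariant.

**Lemma 2.** *For every $\varepsilon>0$ and $A>0$ there are $C_\varepsilon$ and $M_0$ such that, for each $M\ge M_0$, there is a run with*

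$$\Pr(\tau=N)\le N^{-A},\qquad \mathbb E[u_N;\tau>N]\le\begin{cases}C_\varepsilon,&N\ge M,\\ m^3/4+\varepsilon,&N\ge2M.\end{cases}$$

The initial state of a run is produced by the covariant measurement $D_M[\phi]^{\otimes M}d\phi$. Since $u_N\le N^3$, one joint measurement followed by individual ones already gives $N^3g_N\le m^3/4+2\varepsilon$ for $2M\le N\le M^B$, for any fixed $B$ and large $M$. To cover all later times we must be able to recover from a failure.

### B. Restarting

The idea is to hold in reserve a small multiple of $\omega_N$, which corresponds to leaving all the copies unmeasured. The reserve is concentrated on the records that are going to fail. Take $A=m+11$ and, for $M\le N\le\tau$, define

$$\Lambda_N=\mathbb E\big[D_\tau1_{\tau<\infty}\mid\chi_N\big],\qquad \tilde\rho_N=\frac{\rho_N+\Lambda_N\omega_N}{1+\Lambda_N}.\tag{26}$$

Multiply the conditional probability of each step of the run by $(1+\Lambda_{N+1})/(1+\Lambda_N)$. Because $\Lambda_N$ is a martingale, these are again probabilities, and under them $\tilde\rho_N$ satisfies (7). We keep the same guesses.

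The modified run fails at time $n$ with probability at most $(1+D_n)n^{-A}=O(n^{-11})$. Its contribution to $\mathbb Eu_N$ before failure exceeds that of the original run by at most

$$N^3\sum_{n>N}D_nn^{-A}=O(N^{-7}).$$

Its initial state $\tilde\rho_M(\phi)$ is given by (26) with $\rho_M=[\phi]^{\otimes M}$, where $\Lambda_M=O(M^{-10})$ does not depend on $\phi$. At a failure time $n$ we have $\Lambda_n=D_n$, so that $\tilde\rho_n\propto\rho_n+P_n$.

We claim that, for large $n$ and $M'=n^3$, the state $\mathcal C^{M'-n}(\tilde\rho_n)$ is a mixture of the initial states $\tilde\rho_{M'}(\phi)$.

Let $\mathcal P$ be the space of functions $G(\psi)=\langle\psi^{\otimes n}|R|\psi^{\otimes n}\rangle$ with $R$ Hermitian, equipped with the supremum norm. Define

$$(\mathcal BG)(\psi)=\int d\phi\,G(\phi)\,D_{M'}\langle\psi^{\otimes M'}|\tilde\rho_{M'}(\phi)|\psi^{\otimes M'}\rangle .$$

The map $\mathcal B$ commutes with the unitary group. The representation of this group on functions of a pure state is multiplicity free, so $\mathcal B$ preserves $\mathcal P$.

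Along a geodesic, $G$ is a trigonometric polynomial of degree at most $2n$ in the angle $\theta$. Bernstein's inequality bounds its derivative by $2n\|G\|$. The kernel $D_{M'}|\langle\phi|\psi\rangle|^{2M'}$ gives $\sin^2\theta$ the mean $m/(M'+d)$. Hence, on $\mathcal P$ and for large $n$,

$$\|\mathcal B-1\|\le Cn/\sqrt{M'}+2\Lambda_{M'}\le\tfrac14 .$$

For $R=\rho_n+P_n$ we have $1\le G\le2$. Then $\|\mathcal B^{-1}G-G\|\le2/3$, and so $\mathcal B^{-1}G>0$. After normalization, $\int d\phi\,(\mathcal B^{-1}G)(\phi)\,\tilde\rho_{M'}(\phi)$ has the same density (6) as $\tilde\rho_n$. This proves the claim.

The full scheme is as follows. We store the first $M_0$ copies and start a modified run, using $\omega_{M_0}=\int d\phi\,\tilde\rho_{M_0}(\phi)$. After a failure at time $n$ we store the incoming copies, announce arbitrary guesses, and start a new modified run at time $n^3$. Equation (7) holds at every step, so this is a running scheme.

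The expected number of restarts is $O(M_0^{-10})$. The scheme is waiting at a time $N>M_0$ only if a run has failed after time $N^{1/3}$. This has probability $O(N^{-10/3})$ and contributes $O(N^{-1/3})$ to $\mathbb Eu_N$. Therefore

$$\limsup_{N\to\infty}\mathbb Eu_N\le m^3/4+\varepsilon+C_\varepsilon\,O(M_0^{-10}).$$

Letting $M_0\to\infty$ and then $\varepsilon\to0$ completes the proof of Result 1.

## V. Two guesses $k$ copies apart

Put $M=N+k$. If the urn (10) starts from $K=0$ at time $N$, then at time $M$ it has $K=a$ with probability

$$\pi_a=\frac{D_N}{D_M}\,\frac{\mu_a}{a!\,(M)_a}.\tag{27}$$

An optimal second guess would require this law to be a mixture of binomial laws. This is a spin version of the moment tests for nonclassical light [12]. Appendix C proves the following lemma, together with the statements about $s$ in Result 3.

**Lemma 3.** *If $(\mu_0,\dots,\mu_r)$ is a limit of moment vectors of positive measures on $[0,\infty)$, then it is the moment vector of a finitely supported one.*

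### A. Lower bound

Suppose that $\mathbb Ee_N+\mathbb Ee_M=o(N^{-s-1})$ along some sequence of schemes and values of $N$. By (10),

$$\mathbb E\rho_M(K_{\phi_N}=a)=\pi_a+O(\mathbb Ee_N).$$

Let $x=1-|\langle\phi_N|\phi_M\rangle|^2$. From (9) and Minkowski's inequality,

$$\Big|\sqrt{\mathbb E\rho_M(K_{\phi_N}=a)}-\sqrt{\tbinom Ma\mathbb E\,x^a(1-x)^{M-a}}\Big|\le\sqrt{2\,\mathbb Ee_M}.$$

Since $M^a\pi_a\to\mu_a/a!$, it follows that

$$\mathbb E\Big[(1-x)^M\Big(\frac{M^2x}{1-x}\Big)^a\Big]\to\mu_a\qquad(0\le a\le s+1).$$

The left sides are moments of a positive measure on $[0,\infty)$. By Lemma 3 this contradicts the definition of $s$. With (8), this proves the lower bound in (5).

### B. Upper bound

Measure the first $N$ copies covariantly, so that $\rho_N=[\phi]^{\otimes N}$ and $g_N=0$, and store the next $k$ copies. Let $\Pi_a$ be the projector onto $K_\phi=a$ in the symmetric subspace. By symmetry,

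$$\mathcal C^k(\rho_N)=\sum_a\pi_a\,\Pi_a/\operatorname{tr}\Pi_a .$$

Let $t$ be a finitely supported random variable with moments $\mu_0,\dots,\mu_s$. Let $\Gamma_1,\Gamma_2$ be gamma variables of shape $M+1$, independent of each other and of $t$, so that $\mathbb E\Gamma_i^{-a}=1/(M)_a$. Take $z\perp\phi$ isotropic with $|z|^2=t/(\Gamma_1\Gamma_2)$, and put

$$\Phi_z=\sum_{a\le s}\Pi_a(\phi+z)^{\otimes M}.$$

For $a\le s$ we have $\binom Ma\mathbb E|z|^{2a}=\mu_a/[a!\,(M)_a]$. Comparison with (27) gives the exact decomposition

$$\mathcal C^k(\rho_N)=\frac{D_N}{D_M}\,\mathbb E\,|\Phi_z\rangle\langle\Phi_z|+\sum_{a>s}\pi_a\frac{\Pi_a}{\operatorname{tr}\Pi_a}.$$

By Sec. II, this decomposition is realized by a measurement at time $M$.

For the outcomes in the last sum we announce $\phi$. They contribute $\sum_{a>s}a\pi_a=O(N^{-s-1})$ to $\mathbb Ee_M$.

For the outcome $z$ we announce $\phi'\propto\phi+z$. Splitting off the first copy,

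$$\Phi_z=(\phi+z)\otimes\sum_{a\le s}\Pi_a(\phi+z)^{\otimes(M-1)}-z\otimes\Pi_s(\phi+z)^{\otimes(M-1)}.$$

The projector $1-[\phi']$ on the first copy removes the first term. Hence

$$\langle\Phi_z|K_{\phi'}|\Phi_z\rangle\le M\binom{M-1}{s}|z|^{2s+2},$$

and the mean of the right side is $O(N^{-s-1})$. This proves (5).

For qubits the first exponents are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $s+2$ | 3 | 4 | 4 | 5 | 5 | 5 | 6 |

## VI. Conclusions

When a guess is required after every copy, the collective bound cannot be followed to within $o(N^{-3})$, even with unlimited quantum memory. For the isotropic prior and fixed dimension, the sharp coefficient of the gap is $(d-1)^3/4$. Each copy deforms the posterior by a fixed amount, and asymptotically the best one can do is to make these deformations act as reflections.

Local schemes lose at least a further $d(d-1)/N^3$ because of their first measurement. In particular, the greedy scheme is not optimal among running schemes.

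For two prescribed guesses, the $N^{-3}$ obstruction persists exactly as long as they are fewer than $d$ copies apart. For larger separations the moment problem (4) gives the exponent.

We have not determined the best constant for local schemes, whether the greedy scheme attains that constant, or whether the infimum in (2) is attained. The equatorial states also treated in [5] require a separate analysis.

## Appendix A

Here we prove Lemma 1. For $\gamma\in\mathbb C^m$ put $\Phi(z)=\Psi_t(z)/(1+\gamma\cdot z)^t$, and let $\Phi'$, $\Phi''$ be its derivatives at $0$. Write $\Omega=\Psi_t(0)$ and $\tilde b=\langle\Omega|\Phi'\rangle$, and let $\perp$ denote the component orthogonal to $\Omega$. From (12),

$$\alpha_t=\Phi'_\perp,\qquad X_t=\langle\Omega|\Phi''\rangle-\tilde b\tilde b^T-t\gamma\gamma^T,\qquad\beta_t(z,z)=\Phi''_\perp(z,z)-2(\tilde b\cdot z)\alpha_t(z).$$

Therefore

$$\|\alpha_t\|\le\|\Phi'\|,\qquad\big(\|X_t\|^2+\|\beta_t\|^2\big)^{1/2}\le\|\Phi''\|+3\|\Phi'\|^2+t|\gamma|^2 .\tag{A1}$$

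Let $\cos\theta=|\langle\phi_t|0\rangle|$, $\sigma=t\tan^2\theta$ and $\eta=N^{-1/4}$. Call a record *good* if $\sigma\le\eta$ and $e_t\le\eta$.

*Bad records.* If $\sigma>\eta$, the state $\phi_t^{\otimes t}$ has $K_{\phi_N}\ge2$ with probability at least $c\eta^2$. By (9), every bad record therefore satisfies

$$\rho_t(K_{\phi_N}\ge2)+e_t\ge c'\eta^2 .$$

By (10) and (11), the left side has mean $O(N^{-2})$. Bad records thus have probability $O(N^{-3/2})$.

With $\gamma=0$ we always have $q_t\|\Phi'\|^2\le t$ and $q_t\|\Phi''\|^2\le2t^2$. Since the weight of $\mathbb Q$ is $O(q_t)$, bad records contribute $O(N^{-1/2})$ to $\mathbb Q\|\alpha_t\|^2$ and to $\mathbb Q(\|X_t\|^2+\|\beta_t\|^2)^{1/2}$.

*Good records.* Here (9) gives $q_t\ge1-C\sqrt\eta$. Choose $\gamma\cdot z=\langle\phi_t|z\rangle/\langle\phi_t|0\rangle$, so that $t|\gamma|^2=\sigma$. The vector $Jz=z-(\gamma\cdot z)|0\rangle$ is orthogonal to $\phi_t$, and

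$$\frac{|0\rangle+z}{1+\gamma\cdot z}=|0\rangle+Jz-(\gamma\cdot z)Jz+\cdots .$$

Put $A_1z=\sum_i(Jz)_i$ and $A_2(z,z)=\sum_{i\ne j}(Jz)_i(Jz)_j$, where the subscripts label copies and the remaining copies are in $|0\rangle$. Then

$$\Phi'=q_t^{-1/2}\rho_t^{1/2}A_1,\qquad \Phi''(z,z)=q_t^{-1/2}\rho_t^{1/2}\big[A_2(z,z)-2(\gamma\cdot z)A_1z\big].$$

Sorting the terms by the number of copies orthogonal to $|0\rangle$ bounds the operator norms:

$$\|A_1\|_{\rm op}^2\le t(1+\sigma),\qquad\|A_2\|_{\rm op}^2\le t^2(2+4\sigma+\sigma^2).$$

The range of $A_j$ lies in $K_{\phi_t}\ge j$, which has weight at most $e_t/j$ in $\rho_t$. Hence

$$\|\Phi'\|^2\le Cu_t/t,\qquad\|\Phi''\|\le(1+C\sqrt\eta)\sqrt{u_t}.$$

Inserting these bounds in (A1) and using (11) proves the lemma.

## Appendix B

Here we prove Lemma 2. Fix $0<\zeta<1/2$ and $T\ge2$, and let $M$ be large in terms of these and $d$. Constants $C,c>0$ depend only on $d$ unless they carry a subscript. No implied constant depends on $M$.

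### 1. Definition of a run

At time $N$ the run holds a basis with $|0\rangle=\phi_N$ and a symmetric unitary matrix $U$. The state $\rho_N$ is the normalized symmetrization of $v_1\otimes\cdots\otimes v_N$. Here $v_1=\dots=v_M=\phi_M$, and the later $v_l$ are outcomes of POVMs of the form (24). In the *current* basis put

$$(w_l)_i=\frac{\langle v_l|i\rangle}{\langle v_l|0\rangle},\qquad p_j=\sum_{l\le N}w_l^{\otimes j},\qquad Z=p_2-\frac m2U .$$

Then $f(z)=\prod_l(1+w_l\cdot z)$ and $X=-p_2$. There are two kinds of step.

*Mirror step.* Write $U=VV^T$ with $V$ unitary. Take $w=iVx$ as in (25), and replace $U$ by $U+\frac2mww^T$, which is again symmetric and unitary. The law $\nu$ does not depend on the choice of $V$, and $\nu[w^{\otimes3}]=0$.

*Steering step.* Keep $U$ fixed. Relative to the uniform law on the ball $|w|^2\le m+1$, give $\nu$ the density

$$1-\tfrac14\operatorname{Re}\langle\hat Z,\hat w^{\otimes2}\rangle-\tfrac14\operatorname{Re}\langle\hat p_3,\hat w^{\otimes3}\rangle\ \ge\ \tfrac12 .$$

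A hat denotes normalization to unit length, with $\hat0=0$. Unitary invariance of the ball gives

$$\nu[w]=0,\quad\nu[ww^\dagger]=1,\quad\nu[w^{\otimes2}]=-c_2\hat Z,\quad\nu[w^{\otimes3}]=-c_3\hat p_3,\quad\nu[w^{\otimes4}]=0,$$

where $c_2,c_3>0$ depend only on $d$.

After either step, put $\bar\delta=(p_1+w)/(N+1)$, where $p_1$ is the value before the step and $w$ is the outcome. Then rotate the basis by $\exp(|\delta\rangle\langle0|-|0\rangle\langle\delta|)$.

The run starts with $U=1$ in a steering phase. A steering phase ends after the first step that leaves $\|Z\|\le\zeta$, and a mirror phase follows. Before each step of a mirror phase, with probability $1/T$, we multiply $U$ by a uniformly random phase factor and begin a new steering phase instead. Thus every step is a steering step with conditional probability at least $1/T$.

The run fails at the first time $\tau=N>M$ at which one of the following conditions is violated. Here $K=K_{\phi_N}$, and the constant $\kappa=\kappa(d)$ is fixed below.

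- (a) The phase that contains step $N$ has so far lasted at most $N^{1/8}$ steps.
- (b) $\|p_3\|\le N^{1/8}$.
- (c) $\|[\phi_N]-[\phi_{N'}]\|\le N^{-1/4}$, where $N'=\max(M,\lceil N/2\rceil)$.
- (d) $\rho_N(K>\kappa N)\le N^{-4}$.

### 2. Estimates before failure

Iterating (c) gives $\|[\phi_N]-[\phi_M]\|\le CM^{-1/4}$. With $v_l$ normalized as in (24), it follows that $|\langle v_l|0\rangle|=1+O(M^{-1/4})$ and $|w_l|\le C$.

Assume inductively that $|p_1|\le1$, so that $|\delta|\le C/N$. The rotation acts as

$$w_l\to w_l-\bar\delta-(w_l\cdot\delta)w_l+O(N^{-2}).\tag{B1}$$

Let primes denote values after the step. Summing (B1) and using (b),

$$p_1'=O\big((1+\|p_2\|)/N\big),\qquad p_2'=p_2+ww^T+O(N^{-7/8}).\tag{B2}$$

By (a), we therefore have $\|Z\|\le2\zeta$ throughout a mirror phase. Every steering phase starts with $\|Z\|\le C$, and $\|p_2\|\le Cj$ after its $j$-th step. Thus $\|p_2\|\le CN^{1/8}$ and $p_1=O(N^{-7/8})$, which closes the induction.

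Let $f^{(j)}$ be the symmetric tensor that gives the terms of degree $j$ in $f$. Then

$$\rho_N(K=j)=\rho_N(K=0)\,\|f^{(j)}\|^2\Big/\binom Nj .$$

For $|z|\le c$,

$$\ln f=p_1\cdot z-\tfrac12p_2\cdot z^{\otimes2}+\tfrac13p_3\cdot z^{\otimes3}+O(N|z|^4).$$

Hence $|\ln f|\le Cj$ on the sphere $|z|=(j/N)^{1/4}$, for $1\le j\le c^4N$. We apply Cauchy's estimate on this sphere, together with $\|f^{(j)}\|^2\le m^j\max_{|z|=1}|f^{(j)}\cdot z^{\otimes j}|^2$ and $\binom Nj\ge(N/j)^j$. The result is

$$\rho_N(K=j)\le(Cj/N)^{j/2}.$$

Fix $\kappa\le c^4$ with $C\kappa\le1/4$. By this bound and (d), the values $j\ge5$ contribute $O(N^{-5/2})$ to $e_N$. For the remaining values we use

$$f^{(1)}=p_1,\quad f^{(2)}=\tfrac12(p_1^{\otimes2}-p_2),\quad f^{(3)}=O(N^{1/8}),\quad f^{(4)}=-\tfrac14p_4+O(N^{1/4}).$$

We obtain

$$u_N\le\|p_2\|^2+C\|p_4\|^2/N^2+O(N^{-1/2})\qquad(N<\tau).\tag{B3}$$

In particular $e_N\le1$, so the posterior mean of $\|[\psi]-[\phi_N]\|$ is $O(N^{-1/2})$. The actual law of the next outcome therefore has density $1+O(N^{-1/2})$ relative to $\nu$. The conditional mean of $\delta$ is then $O(N^{-3/2})$.

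By (B1), the rotation changes $p_3$ and $p_4$ by a real-linear function of $\delta$, up to $O(1/N)$. This function is known before the step and has norm $O(N)$. Hence these tensors have bounded increments, and

$$\mathbb E[p_j'-p_j\mid\text{past},\nu]=\nu[w^{\otimes j}]+O(N^{-1/2})\qquad(j=3,4).\tag{B4}$$

### 3. Length of a steering phase

We use a standard drift argument [13]. Suppose that a vector process $Y$ has bounded increments, and that the conditional mean of $\operatorname{Re}\langle\hat Y,Y'-Y\rangle$ is below a negative constant when $Y\ne0$. We have

$$\|Y'\|\le\|Y\|+\operatorname{Re}\langle\hat Y,Y'-Y\rangle+O(1/\|Y\|).$$

Expanding the exponential then gives constants $\lambda,b>0$ and $r<1$ with

$$\mathbb E\big[e^{\lambda\|Y'\|}\mid\text{past}\big]\le r\,e^{\lambda\|Y\|}+b .\tag{B5}$$

This applies to $Z$ during a steering phase, which we regard as ended if the run fails. Put $E=e^{\lambda\|Z\|}$ and $b'=b/(1-r)$. After any positive number of steps, the mean of the new value of $E$, restricted to the event that the phase continues, is at most $rE+b'$. Choose $R\ge1$ so that this is at most $(1+r)E/2$ whenever $\|Z\|>R$.

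If $\|Z\|\le R$, Takagi's factorization writes $-Z$ as a sum of $n=m\lceil R\rceil$ matrices $ww^T$ with $|w|\le1$. The outcome density is bounded below on the ball. By (B2), the phase therefore ends within $n$ steps with probability at least some $p_\zeta>0$.

Consider the quantity that equals $E+2b'/p_\zeta$ while the phase continues, and zero afterwards. In both cases above, its conditional mean shrinks by a fixed factor less than one every $n$ steps. Consequently

$$\Pr(\text{a given steering phase reaches its }j\text{-th step})\le C_\zeta e^{-c_\zeta j},\tag{B6}$$

with constants that do not depend on $T$.

### 4. Probability of failure

We bound the probability that each condition is violated at time $N$, on the event $\tau\ge N$.

*Condition (a).* Use (B6), the geometric length of the mirror phases, and a union bound over the starting time.

*Condition (b).* By (B4), the radial drift of $p_3$ is at most $-c_3/(2T)$. Equation (B5) then bounds an exponential moment of $\|p_3\|$, uniformly in $N$.

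*Condition (c).* Between $N'$ and $N$, the increments of $[\phi_n]$ are $O(1/N)$ and their conditional means are $O(N^{-3/2})$. Azuma's inequality gives a probability at most $Ce^{-c\sqrt N}$.

*Condition (d).* Put

$$\mathcal F=\{\psi:1-|\langle\phi_M|\psi\rangle|^2\ge\kappa/4\},\qquad G(\psi)=\prod_{l\le N}|\langle v_l|\psi\rangle| .$$

Every step has $\nu[|\langle v|\psi\rangle|^2]=1$. In a steering step, the variance of $|\langle v|\psi\rangle|$ is bounded below for $\psi\in\mathcal F$. This follows by compactness, because $\psi$ stays away from $|0\rangle$ and the function is then not constant on the ball. Its mean under $\nu$ is thus at most $1-c$ in a steering step, and at most $1$ in a mirror step. The first $M$ factors of $G$ are at most $1-\kappa/8$. Hence

$$\mathbb E\Big[\int_{\mathcal F}G\,d\psi\,;\ \tau\ge N\Big]\le e^{-cN/T}.$$

The posterior density is proportional to $G^2$ and is at most $D_N$. The posterior mass of $\mathcal F$ is therefore at most $D_N\int_{\mathcal F}G/\max G$. Since $\max G\ge G(\phi_N)\ge e^{-CNM^{-1/4}}$, this mass has an exponentially small mean when $M$ is large.

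The posterior law of $1-|\langle\phi_N|\psi\rangle|^2$ is the mixture of the laws ${\rm Beta}(j+m,N-j+1)$ with weights $\rho_N(K=j)$. For $j>\kappa N$, such a variable exceeds $\kappa/2$ with probability at least $1/2$, and then $\psi\in\mathcal F$. So $\rho_N(K>\kappa N)$ is at most twice the posterior mass of $\mathcal F$, and Markov's inequality applies.

All four probabilities decay faster than any power of $N$, uniformly in $M$. This is the first assertion of Lemma 2.

### 5. Average cost

Let $h(U)$ be the mean of $\sum w^{\otimes4}$ over the remainder of a mirror phase that is now at $U$, with the outcomes drawn from $\nu$. Then $\|h\|\le m^2T$ and $h(e^{i\vartheta}U)=e^{2i\vartheta}h(U)$. Thus $h$ averages to zero when $U$ receives a random phase factor.

By (B4), the process $p_4+h(U)$ has bounded increments, whose conditional means are $O(N^{-1/2})$ in both kinds of phase. It follows that $\mathbb E[\|p_4\|^2;\tau>N]=O(N)$. The second term of (B3) therefore has mean $O(1/N)$.

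After a mirror step, $\|p_2\|\le m^{3/2}/2+2\zeta$. Apart from the initial one, a steering phase begins at any given time with probability at most $1/T$. From (B3) and (B6),

$$\mathbb E[u_N;\tau>N]\le\Big(\frac{m^{3/2}}2+2\zeta\Big)^2+\frac{C_\zeta}{T}+C_\zeta(N-M)^2e^{-c_\zeta(N-M)}+O(N^{-1/2}).$$

Choosing first $\zeta$ small, then $T$ large, and finally $M_0$ large proves Lemma 2.

## Appendix C

Define a linear functional on polynomials by $\mathcal L(t^a)=\mu_a$. Call a polynomial *positive* if it is nonzero and nonnegative on $[0,\infty)$.

*Proof of Lemma 3.* For $r\le1$ a point mass suffices, so let $r\ge2$. The hypothesis implies that $\mathcal Lf\ge0$ for every positive $f$ of degree at most $r$. If the inequality is always strict, the vector $(\mu_a)$ is interior to the convex cone generated by the points $(1,t,\dots,t^r)$, and we are done.

Otherwise $\mathcal Lf=0$ for some positive $f$. Compactifying $[0,\infty)$ in the usual way [14] gives a finitely supported measure $\nu$ and a number $c\ge0$ such that

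$$\mathcal Lg=\int g\,d\nu+c\,g_r\qquad(\deg g\le r),$$

where $g_r$ is the coefficient of $t^r$. If $\deg f=r$, then $c=0$ and we are done.

Suppose that $\deg f<r$. Let $t_j$ be the positive atoms of $\nu$. There is at least one, since $\mu_1>0$. Let $f_0=\prod(t-t_j)^2$, multiplied by $t$ if $0$ is also an atom. Since $f$ vanishes at the atoms, $\deg f_0\le\deg f<r$. The recurrence $\mu_{a+1}=(a+m)(k-a)\mu_a$ now gives

$$\mathcal L(tf_0)=\mathcal L\big[mkf_0+(k-m-1)tf_0'-t^2f_0''\big]=-\int t^2f_0''\,d\nu<0 .$$

This is impossible, because $tf_0$ is positive and has degree at most $r$. The lemma follows.

By duality, $s\ge r$ holds exactly when $\mathcal L$ is nonnegative on the positive polynomials of degree at most $r$. Equivalently, the Hankel matrices $(\mu_{i+j})$ and $(\mu_{i+j+1})$ formed from $\mu_0,\dots,\mu_r$ are positive semidefinite [14].

*Upper bound and small values of $s$.* The moments $\mu_0,\dots,\mu_s$ are positive and satisfy $\mu_a^2\le\mu_{a-1}\mu_{a+1}$ for $1\le a<s$. By the recurrence, this reads $k\ge2a+m-1$. Hence $s\le k/2+1$. The case $a=1$ is the only condition for $s\ge2$, so $s=1$ exactly when $k<d$.

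For qubits, the cases $a=1,2$ show that $s\ge3$ exactly when $k\ge4$. The next determinant is

$$\det(\mu_{i+j})_{i,j=0}^2=4k^2(k-1)(k^3-11k^2+34k-36).$$

It is negative at $k=6$ and positive at $k=7$. This gives the table in Sec. V.

*Lower bound on $s$.* Put $\ell=k+m$ and $W(t)=\ell!\,t^{-\ell/2}J_\ell(2\sqrt t)$. We use the following properties of the Bessel function $J_\ell$ and its positive zeros $j_i$ [15]:

$$|J_\ell|\le1,\qquad j_i>\ell,\qquad W(t)=\prod_i\Big(1-\frac{4t}{j_i^2}\Big),\qquad\sum_i\frac4{j_i^2}=\frac1{\ell+1},$$

$$\int_0^\infty t^{y-1}W(t)\,dt=\frac{\ell!\,\Gamma(y)}{\Gamma(\ell+1-y)}\qquad(0<y<\ell/2).$$

Let $f$ be positive, with $n=\deg f+m-1\le\ell/40$. Put $t=\ell^2x/8$ and $F(x)=t^{m-1}f(t)$. The last formula, with $y=a+m$, shows that $\mathcal Lf$ is a positive multiple of $\int_0^\infty FW\,dx$.

The product formula gives $W\ge e^{-\ell/4}$ for $x\le1$ and $W\ge0$ for $x\le2$. For $x\ge2$,

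$$|W|\le e\sqrt\ell\,(2/e)^\ell(2/x)^{\ell/2}.$$

Expanding $F$ in the Legendre polynomials of $[0,1]$ gives $F(x)\le(n+1)^2(4x)^n\int_0^1F$ for $x\ge1$. For large $\ell$ we conclude that

$$\int_0^\infty FW\,dx\ge\Big[e^{-\ell/4}-e\sqrt\ell\,(n+1)^2\,8^n(2/e)^\ell\Big]\int_0^1F\,dx .$$

The bracket is positive for large $\ell$, because $\frac1{40}\ln8+\ln2<\frac34$. Hence $s\ge\ell/40-m\ge k/50$ for all sufficiently large $k$.

## References

[1] S. Massar and S. Popescu, Phys. Rev. Lett. **74**, 1259 (1995).

[2] M. Hayashi, J. Phys. A **31**, 4633 (1998); D. Bruß and C. Macchiavello, Phys. Lett. A **253**, 249 (1999).

[3] R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).

[4] E. Bagan, M. Baig and R. Muñoz-Tapia, Phys. Rev. Lett. **89**, 277904 (2002).

[5] E. Bagan, A. Monras and R. Muñoz-Tapia, arXiv:quant-ph/0412027.

[6] D. G. Fischer, S. H. Kienle and M. Freyberger, Phys. Rev. A **61**, 032306 (2000); Th. Hannemann *et al.*, Phys. Rev. A **65**, 050303 (2002).

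[7] A. Kalev and I. Hen, arXiv:1409.1952; E. L. André, J. Bavaresco and M. Mehboudi, arXiv:2602.09655.

[8] K. Banaszek and I. Devetak, arXiv:quant-ph/0104008; L. Mišta Jr. and J. Fiurášek, arXiv:quant-ph/0606112.

[9] P. Rapčan, J. Calsamiglia, R. Muñoz-Tapia, E. Bagan and V. Bužek, arXiv:1105.5326.

[10] A. Youssry, C. Ferrie and M. Tomamichel, arXiv:1807.01852; J. Lumbreras and M. Tomamichel, arXiv:2605.09019.

[11] R. F. Werner, Phys. Rev. A **58**, 1827 (1998).

[12] G. S. Agarwal and K. Tara, Phys. Rev. A **46**, 485 (1992); D. N. Klyshko, Phys. Lett. A **213**, 7 (1996).

[13] B. Hajek, Adv. Appl. Probab. **14**, 502 (1982).

[14] S. Karlin and W. J. Studden, *Tchebycheff Systems* (Interscience, New York, 1966).

[15] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. (Cambridge University Press, 1944).
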